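# The Limits of Computing Strong Datalog Rewritings of Concept Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A datalog rewriting of an ontology is *strong* if the ontology entails it; a sound calculus can produce no other kind. We study when one can decide whether a given concept query has a strong rewriting. We classify all description logics obtained from $\mathcal{ALC}$ by adding transitivity, role hierarchies, regular role chains, inverse roles, and nominals (without the unique name assumption). The problem is decidable for the sublogics of $\mathcal{SHI}$ and $\mathcal{SR}$, and $\Sigma^0_2$-complete for all the others. It is also $\Sigma^0_2$-complete for OWL 2 EL with one disjunctive axiom. In the undecidable cases, no algorithm can find a strong rewriting even if one is promised to exist. For $\mathcal{SHOI}$ and $\mathcal{SRI}$, the negative results extend to rewritings for all ground queries, provided that the data is restricted to a fixed signature.

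## 1 Introduction

Rewriting an ontology into datalog allows queries to be answered by a rule engine in time polynomial in the data. Rewritings are usually obtained by saturating the ontology under a sound calculus and keeping the Horn consequences. The result is then *strong*: the ontology entails each of its rules.

Cuenca Grau et al. [2013] introduced this notion and gave a resolution procedure for $\mathcal{SHI}$ that returns a strong rewriting whenever it terminates. They also found a concept query that has a rewriting but no strong rewriting. They asked whether strong rewritability of $\mathcal{SHI}$-TBoxes is decidable and whether their procedure can be made to terminate.

Later work has concentrated on rewritings that need not be strong. Their existence is decidable for concept queries in $\mathcal{SHI}$ [Bienvenu et al., 2014], and this extends to $\mathcal{SRI}$ by eliminating role chains. Feier et al. [2019] studied conjunctive queries. Rewritability is undecidable with functional roles [Lutz and Wolter, 2012] and for general disjunctive programs [Kaminski et al., 2014]. These results leave open whether the soundness requirement is itself an obstacle to computing rewritings. We show that it is, and we identify the logics in which this happens.

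**Theorem 1.** *Let $\mathcal L$ extend $\mathcal{ALC}$ by any of transitivity, role hierarchies, regular role chains, inverse roles, and nominals. Consider the problem of deciding whether an $\mathcal L$-TBox has a strong $Q$-rewriting for a given concept query $Q$.*

1. *If $\mathcal L$ is contained in $\mathcal{SHI}$ or $\mathcal{SR}$, the problem is decidable, and a strong $Q$-rewriting can be computed whenever one exists.*
2. *Otherwise, $\mathcal L$ contains $\mathcal{ALCO}$ or $\mathcal{SRI}$, and the problem is $\Sigma^0_2$-complete. Hardness holds already for TBoxes that are $Q$-rewritable.*

In Section 3, we prove the negative part. Reasoning by cases lets a TBox entail the rules of an arbitrary linear grammar, although the regularity condition of OWL 2 forbids stating those rules as role chains. Such a TBox also entails many unintended rules, and the main task is to show that no finite set of them helps. It follows that no rewriting procedure for these logics succeeds on every input that has a strong $Q$-rewriting.

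In Section 4, we prove the positive part. In $\mathcal{SHI}$ and $\mathcal{SR}$, reasoning by cases creates no role facts between distinct individuals. This reduces the problem to a boundedness question over trees.

We do not classify rewritings that must handle *all* ground queries over *unrestricted* data; Section 5 discusses this case. Full proofs are in Appendices A–C.

## 2 Preliminaries

### Ontologies and Description Logics

We use the syntax and semantics of Horrocks et al. [2006]. In particular, distinct individuals may denote the same element. The logic $\mathcal{SR}$ extends $\mathcal{ALC}$ with regular sets of role inclusions $R_1\circ\dots\circ R_n\sqsubseteq R$; we take these to include role hierarchies and transitivity axioms $\mathsf{Tra}(R)$. The letters $\mathcal I$ and $\mathcal O$ indicate inverse roles and nominals. Concepts $\exists R.\mathsf{Self}$ occur only in our result on OWL 2 EL. We write $\Xi_{\mathcal T}$ for the datalog program expressing the role axioms of a TBox $\mathcal T$.

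An *ABox* is a finite set of facts. We treat ABoxes as finite structures and allow them to have isolated individuals. The restriction of $\mathcal A$ to a set $Z$ of individuals is $\mathcal A|_Z$.

### Queries and Datalog Rewritings

A *datalog rule* has a conjunction of atoms as its body and an atom or $\bot$ as its head. Rules are equality-free. They need not be safe, and they may mention individuals and predicates that do not occur in the TBox. A *program* is a finite set of rules.

A *ground query* is a conjunction of atoms all of whose variables are answer variables. A *concept query* has the form $A(x)$ with $A$ atomic. A program $\mathcal P$ is a *$Q$-rewriting* of $\mathcal T$ if $Q$ has the same certain answers over $\mathcal P\cup\mathcal A$ and $\mathcal T\cup\mathcal A$ for each ABox $\mathcal A$. As usual, $\mathcal A$ does not mention auxiliary predicates of $\mathcal P$. The rewriting is *strong* if $\mathcal T\models\mathcal P$. This notion refers to $\mathcal T$ as given: adding definitions to $\mathcal T$ can change whether a strong rewriting exists.

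### Linear Grammars

A *linear grammar* $\mathcal G$ has a start symbol $X_0$ and productions $X\to\sigma$, $X\to\sigma Y$, and $X\to Y\sigma$, where $\sigma\in\{a,b\}$. Nonterminal $X$ generates the language $\mathrm{L}(X)\subseteq\{a,b\}^+$, and $\mathrm L(\mathcal G)=\mathrm L(X_0)$.

From a deterministic Turing machine one can compute a linear grammar generating exactly the words that do not encode an accepting computation [Baker and Book, 1974]. Finiteness of the language of a Turing machine is $\Sigma^0_2$-complete, so deciding whether $\mathrm L(\mathcal G)$ is cofinite is $\Sigma^0_2$-hard.

## 3 The Limits of Sound Rewriting

Let $\Sigma_0$ consist of roles $a,b,e$ and concepts $\mathit{Start},\mathit{End}$. Throughout this section, $Q=\mathit{Bad}(x)$.

**Theorem 2.** *From a linear grammar $\mathcal G$ one can compute*

- *an $\mathcal{SRI}$-TBox $\mathcal T^I$,*
- *an $\mathcal{SHOI}$-TBox $\mathcal T^O$ with one nominal,*
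- *a TBox $\mathcal T^E$ that is in OWL 2 EL except for one axiom $M\sqsubseteq B_1\sqcup B_2\sqcup B_3$, and*
- *an $\mathcal{ALCO}$-TBox $\mathcal T^N$,*

*such that each of these TBoxes $\mathcal T$ has the following properties.*

1. *$\mathcal T$ is $Q$-rewritable.*
2. *If $\mathrm L(\mathcal G)$ is cofinite, then $\mathcal T$ has a strong $Q$-rewriting. For $\mathcal T^I$ and $\mathcal T^O$, this rewriting also answers all ground queries correctly over $\Sigma_0$-ABoxes.*
3. *If $w\in\{a,b\}^+\setminus\mathrm L(\mathcal G)$, then each program that is entailed by $\mathcal T$ and answers $Q$ correctly over $\Sigma_0$-ABoxes has a rule with at least $|w|$ variables.*

**Corollary 3.** *For each of these four classes of TBoxes, existence of a strong rewriting of a concept query is $\Sigma^0_2$-complete. No algorithm returns such a rewriting on all inputs that have one, and the size of a smallest one has no computable bound. For $\mathcal{SRI}$ and $\mathcal{SHOI}$, the same holds for strong rewritings of all ground queries over $\Sigma_0$-ABoxes.*

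Encoding grammars as datalog programs is a classical route to undecidability [Shmueli, 1993]. In our setting, however, the program is not given, and it may use any consequences of the TBox.

### 3.1 Simulating a Grammar by Case Analysis

We first use *concept products* $A\times B\sqsubseteq S$, which stand for $A(x)\wedge B(y)\to S(x,y)$.

We make $e$ a padding letter by adding productions $X\to eX$ and $X\to Xe$ for every nonterminal. Then $X$ generates exactly the words that belong to $\mathrm L(X)$ once all occurrences of $e$ are erased; $\mathrm L(X)$ still denotes the original language.

Table 1 defines a TBox $\mathcal T^\times$. There, $p$ ranges over $\{a,b,e\}$, $q$ over $\{a,b,E\}$, and $i$ over the *colours* $1,2,3$. Symbols with a subscript $i$ are *coloured*.

**Table 1: The TBox $\mathcal T^\times$**

| | Axioms |
|---|---|
| $\gamma_1$ | $\mathit{Start}\sqsubseteq F$; $\ \exists p^-.F\sqsubseteq F$; $\ F\sqcap \mathit{End}\sqsubseteq M$; $\ \exists p.M\sqsubseteq M$ |
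| $\gamma_2$ | $M\sqsubseteq B_1\sqcup B_2\sqcup B_3$ |
| $\gamma_3$ | $\exists p.B_i\sqsubseteq D_{p,i}$; $\ \exists S_X.B_i\sqsubseteq L_{X,i}$ |
| $\gamma_4$ | $D_{\sigma,i}\sqsubseteq L_{X,i}$ for $X\to\sigma$; $\ \exists p.L_{Y,i}\sqsubseteq L_{X,i}$ for $X\to pY$; $\ \exists S_Y.D_{p,i}\sqsubseteq L_{X,i}$ for $X\to Yp$ |
| $\gamma_5$ | $L_{X,i}\times B_i\sqsubseteq S_X$ |
| $\gamma_6$ | $e\sqsubseteq E$; $\ \mathsf{Tra}(E)$; $\ \mathit{End}\sqcap B_i\sqsubseteq H_i$; $\ \exists q.H_i\sqsubseteq H_i$ |
| $\gamma_7$ | $H_i\sqsubseteq \mathit{Acc}$; $\ \exists S_{X_0}.\mathit{End}\sqsubseteq \mathit{Acc}$; $\ \mathit{Start}\sqcap \mathit{Acc}\sqsubseteq G$ |
| $\gamma_8$ | $\exists p^-.G\sqsubseteq G$; $\ G\sqcap \mathit{End}\sqsubseteq \mathit{Bad}$ |
| $\gamma_9$ | $\mathit{Bad}\sqsubseteq\bot$ |

Case analysis on the colour of the last variable yields the following rules, where $j\ge0$ and $q_1,\dots,q_j\in\{a,b,E\}$.

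$$\sigma(x,y)\wedge M(y)\to S_X(x,y)\quad\text{for }X\to\sigma\tag{1}$$

$$p(x,z)\wedge S_Y(z,y)\wedge M(y)\to S_X(x,y)\quad\text{for }X\to pY\tag{2}$$

$$S_Y(x,z)\wedge p(z,y)\wedge M(y)\to S_X(x,y)\quad\text{for }X\to Yp\tag{3}$$

$$q_1(x_0,x_1)\wedge\dots\wedge q_j(x_{j-1},x_j)\wedge \mathit{End}(x_j)\wedge M(x_j)\to \mathit{Acc}(x_0)\tag{4}$$

Rules (4) make every path from $\mathit{Start}$ to $\mathit{End}$ inconsistent. A program can contain only finitely many of them, so it must handle the remaining paths by the grammar. Axioms $\gamma_8$ traverse the path once more before reporting a contradiction. This ensures that unintended $S_X$-facts cause no further inconsistencies.

### 3.2 From Concept Products to DLs

We remove the products using variants of known encodings by nominals and $\mathsf{Self}$ restrictions [Rudolph et al., 2008; Krötzsch et al., 2008].

The TBox $\mathcal T^O$ replaces $\gamma_5$ with
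$$L_{X,i}\sqsubseteq\exists t_{X,i}.\{o\},\qquad B_i\sqsubseteq\exists t_{X,i}^-.\{o\},\qquad \mathsf{Tra}(t_{X,i}),\qquad t_{X,i}\sqsubseteq S_X.$$

The TBox $\mathcal T^I$ replaces $\gamma_5$ with $p\sqsubseteq V$, $\mathsf{Tra}(V)$, and
$$L_{X,i}\sqsubseteq\exists\ell_{X,i}.\top,\qquad B_i\sqsubseteq\exists r_i.\top,\qquad \ell_{X,i}\circ\ell_{X,i}^-\circ V\circ r_i\circ r_i^-\sqsubseteq S_X.$$

The TBox $\mathcal T^E$ replaces $\gamma_5$ with $p\sqsubseteq V$, $\mathsf{Tra}(V)$, and
$$L_{X,i}\sqsubseteq\exists\ell_{X,i}.\mathsf{Self},\qquad B_i\sqsubseteq\exists r_i.\mathsf{Self},\qquad \ell_{X,i}\circ V\circ r_i\sqsubseteq S_X.$$
To avoid inverse roles, it also replaces $\gamma_1$ with $\mathit{End}\sqsubseteq M$ and $\exists p.M\sqsubseteq M$, and it replaces $\gamma_8$ with
$$G\sqsubseteq\exists f.\mathsf{Self},\qquad f\sqsubseteq g,\qquad g\circ p\sqsubseteq g,\qquad \exists g.\mathit{End}\sqsubseteq \mathit{Bad}.$$

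No role $S_X$ occurs on the left of a role inclusion. All three sets of role axioms are regular, and $\mathsf{Self}$ is applied only to simple roles.

A *path* in an ABox is a possibly empty directed walk along $a$-, $b$-, and $e$-facts. A *source* is an individual asserted to be in $\mathit{Start}$ or $G$. For $\mathcal T^E$, the second argument of an $f$- or $g$-fact is also a source. An ABox is *critical* if it contains a $\mathit{Bad}$-fact or a path from a source to an individual asserted to be in $\mathit{End}$.

**Definition 4.** For $\mathcal T\in\{\mathcal T^\times,\mathcal T^O,\mathcal T^I,\mathcal T^E\}$, the program $\Pi_k$ consists of the axioms of $\mathcal T$ without coloured symbols, rules (1)–(3), and rules (4) for $j\le2k+1$. For $\mathcal T^I$ and $\mathcal T^E$, we add $V(x,y)$ to the bodies of (1)–(3).

**Lemma 5.** *For each TBox $\mathcal T$ in Definition 4, the following hold.*

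1. *$\mathcal T\models\Pi_k$ for all $k$.*
2. *An ABox is inconsistent with $\mathcal T$ if and only if it is critical.*
3. *If $\mathrm L(\mathcal G)$ contains all words longer than $k$, then $\Pi_k$ derives $\bot$ from every critical ABox.*

### 3.3 What Short Rules Can Derive

Let $w=w_1\cdots w_m\notin\mathrm L(\mathcal G)$, and let $n$ be the length of the padded word
$$u=e^m w_1e^m w_2\cdots w_me^m.$$
The ABox $\mathcal A_w$ is a path labelled $u$ on the *positions* $0,\dots,n$, together with $\mathit{Start}(0)$ and $\mathit{End}(n)$.

Let $\rho(x)$ be the number of $a$- and $b$-edges before position $x$. The positions with $\rho(x)=s$ form *run* $s$. There are $m+1$ runs, each with $m+1$ positions. Using one further element $o$, define
$$\mathrm{Col}(X,s)=\{o\}\cup\{x\mid \rho(x)<s\text{ and }w_{\rho(x)+1}\cdots w_s\in\mathrm L(X)\}.$$

The structure $\mathcal B_w$ has domain $\{0,\dots,n,o\}$. It contains $\mathcal A_w$ and the following facts:

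- $F(x)$ and $M(x)$ for each position $x$;
- $\mathit{Acc}(x)$ for each element $x\ne0$;
- $V(x,y)$ for all positions $x<y$, and also $E(x,y)$ if they lie in the same run;
- $S_X(x,y)$ for each position $y$ and each $x\in\mathrm{Col}(X,\rho(y))$; and
- $S_X(x,o)$ for each element $x$.

Although $\mathcal B_w$ is inconsistent with the TBox, each small part of it is consistent and already contains all its consequences.

**Lemma 6.** *Let $\mathcal T$ be a TBox in Definition 4. Let $Z$ be a set of at most $m$ positions with $n\in Z$, and let $\Delta=Z\cup\{o\}$. Each fact over $\Delta$ that is not in $\mathcal B_w$ is false in some model of $\mathcal T$ that has domain $\Delta$ and contains $\mathcal B_w|_\Delta$.*

Intuitively, $Z$ is too small to contain a whole run. Walking backwards in $Z$ from a position $y$ therefore visits at most two runs. Two colours describe these runs exactly. The third colour covers all other positions, where the model may contain false grammar facts without affecting $y$.

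### 3.4 Nominals Alone

In $\mathcal{ALCO}$, we obtain role facts by restricting the domain to a fixed finite structure. The difficulty is that an ABox can mention the nominals, which creates new inconsistencies. We make these detectable by short rules using the power structure of Feder and Vardi [1998].

Let $\Sigma_1$ be the set of uncoloured symbols of $\mathcal T^\times$, and let $h$ be the number of atomic concepts in $\mathcal T^\times$. A model of $\mathcal T^\times$ is *small* if it has at most $2^{h+3}$ elements.

For a small model $K$, the $\Sigma_1$-structure $\wp(K)$ has the nonempty subsets of $K$ as its elements. A set belongs to a concept if all its members do. A pair $(d,d')$ belongs to a role $R$ if each member of $d$ has an $R$-successor in $d'$, and each member of $d'$ has an $R$-predecessor in $d$.

Let $\mathcal N$ be the disjoint union of two copies of $\wp(K)$ for each small model $K$, up to isomorphism. For each nonempty union-closed set $U$ of elements of a single copy, add a concept $C_U$ interpreted as $U$.

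The TBox $\mathcal T^N$ has an individual $o_d$ for each element $d$ of $\mathcal N$. It consists of $\top\sqsubseteq\bigsqcup_d\{o_d\}$ and all axioms of the following forms that hold in $\mathcal N$:
$$\{o_d\}\sqsubseteq A,\qquad\{o_d\}\sqsubseteq\neg A,\qquad\{o_d\}\sqsubseteq\exists R.\{o_{d'}\},\qquad\{o_d\}\sqsubseteq\neg\exists R.\{o_{d'}\}.$$
The concepts $C_{\{d\}}$ keep the nominals distinct. Thus $\mathcal N$ is the only model, apart from the interpretation of other individuals and predicates.

Let $\Pi_k$ be as defined for $\mathcal T^\times$. Let $\Pi'$ consist of the facts $C_{\{d\}}(o_d)$ and all individual-free rules over the signature of $\mathcal N$ that have at most two variables and hold in $\mathcal N$.

**Lemma 7.** *We have $\mathcal T^N\models\Pi'\cup\Pi_k$ for all $k$. An ABox is inconsistent with $\mathcal T^N$ if and only if it is critical or $\Pi'$ derives $\bot$ from it.*

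## 4 Deciding Strong Rewritability

Let $\mathcal T$ be an $\mathcal{SHI}$- or $\mathcal{SR}$-TBox, let $Q=A(x)$, and let $\Sigma$ be their joint signature. Let $\mathcal P_k$ contain all individual-free $\Sigma$-rules with at most $k$ variables that $\mathcal T$ entails. Up to renaming and repetition of atoms, this program is finite and computable.

**Lemma 8.** *$\mathcal T$ is strongly $Q$-rewritable if and only if some $\mathcal P_k$ is a $Q$-rewriting of $\mathcal T$.*

The next property fails for the TBoxes of Section 3.

**Lemma 9.** *If $\mathcal T\cup\mathcal A$ is consistent and entails $R(c,d)$ for distinct individuals $c$ and $d$, then $R(c,d)\in\Xi_{\mathcal T}(\mathcal A)$.*

A *witness* is a pair $(\mathcal A,c)$ with $\mathcal T\cup\mathcal A\models A(c)$. The following lemma adapts the treatment of marked elements by Bienvenu et al. [2014].

**Lemma 10.** *There is a decidable condition on $\mathcal T$ and $Q$ that holds whenever $\mathcal T$ is strongly $Q$-rewritable. If it holds, then every witness receives a homomorphism from a witness of treewidth at most three.*

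By Lemma 9, the least model of $\mathcal P_k$ over such a witness is determined by its unary facts and loops. Monadic second-order logic (MSO) can describe these, and the existence of $k$ becomes a boundedness question. We decide it using regular cost functions, which Benedikt et al. [2015] applied to boundedness in guarded logics.

**Theorem 11.** *For $\mathcal{SHI}$- and $\mathcal{SR}$-TBoxes and concept queries $Q$, strong $Q$-rewritability is decidable, and a strong $Q$-rewriting can be computed whenever one exists.*

Theorem 1 follows from Theorem 2, Corollary 3, and Theorem 11.

## 5 Outlook

Our negative results cover one query over arbitrary data and, for $\mathcal{SHOI}$ and $\mathcal{SRI}$, all ground queries over a fixed data signature. They do not cover all ground queries over arbitrary data, since a rewriting would then also have to derive the unintended $S_X$-facts. That problem is closely related to finite axiomatisability of universal Horn classes generated by finite structures, studied for example by Ham and Jackson [2018]. We leave it open for these logics. We also leave open the exact complexity in Theorem 11.

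## A Proofs of the Lemmas in Section 3

**Proof of Lemma 5.** (1) Suppose the body of one of (1)–(3) holds in a model. By $\gamma_2$, we have $y\in B_i$ for some $i$. Axioms $\gamma_3$ and $\gamma_4$ give $x\in L_{X,i}$. Then $\gamma_5$ or its replacement gives $S_X(x,y)$, using $V(x,y)$ in $\mathcal T^I$ and $\mathcal T^E$.

For (4), choose $i$ with $x_j\in B_i$. By $\gamma_6$, all of $x_j,\dots,x_0$ are in $H_i$, so $x_0\in\mathit{Acc}$.

(2) A $\mathit{Bad}$-fact is inconsistent by $\gamma_9$. A path to $\mathit{End}$ from a source arising from a $G$-, $f$-, or $g$-fact is inconsistent by $\gamma_8$ or its replacement. On a path from $\mathit{Start}$ to $\mathit{End}$, all individuals belong to $M$. A rule (4) then gives $\mathit{Acc}$, and hence $G$, at the first individual. Thus every critical ABox is refuted by some $\Pi_k$.

Conversely, let $\mathcal A$ be noncritical, and let $\Delta$ consist of its individuals and $o$. Interpret $\Sigma_0$ as in $\mathcal A$, interpret $\mathit{Bad}$ as empty, and let $G$ contain the individuals reachable from a source. For $\mathcal T^E$, let $f=g=\Delta\times G$. Make all other predicates total.

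The set $G$ contains $\mathit{Start}$, is closed under paths, and is disjoint from $\mathit{End}$. Hence the axioms mentioning $G$, $f$, $g$, or $\mathit{Bad}$ hold. Every other inclusion has a total right-hand side, and the transitive roles are total. We thus have a model of $\mathcal T\cup\mathcal A$.

(3) By the argument above, it suffices to derive $\mathit{Acc}$ at the beginning of a path from $\mathit{Start}$ to $\mathit{End}$. The program derives $M$ along the path and, where applicable, $V$ between each individual and every later one.

Let $v$ be the label of the path with $e$ erased. If $|v|\le k$, replacing the maximal $e$-segments by $E$-facts leaves at most $2k+1$ edges, so a rule (4) applies. Otherwise $v\in\mathrm L(\mathcal G)$. By induction on a derivation of the padded label, rules (1)–(3) yield $S_{X_0}$ between the endpoints, and $\gamma_7$ gives $\mathit{Acc}$. ∎

**Proof of Lemma 6.** We first construct models of $\mathcal T^\times$. In all of them, $\mathit{Bad}$ is empty, and the symbols in $\Sigma_0\cup\{F,M,E,V\}$ are interpreted exactly as in $\mathcal B_w|_\Delta$. The sets $B_1,B_2,B_3$ will partition $Z$, and we put $D_{p,i}=\exists p.B_i$. If $n\notin B_i$, then $H_i$ is empty. Otherwise, $H_i$ contains the positions from which $n$ is reachable within $Z$ along $a$-, $b$-, and $E$-edges.

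These choices satisfy $\gamma_1$, $\gamma_2$, $\gamma_6$, $\gamma_9$, and the first part of $\gamma_3$. Moreover, $0\notin H_i$: a walk from $0$ to $n$ along these edges visits all $m+1$ runs, whereas $|Z|\le m$.

*The models $J_y$.* Fix $y\in Z$, and let
$$W=\{z\le y\mid\{z,z+1,\dots,y\}\subseteq Z\}.$$
This interval contains no whole run, so it meets at most the runs $s_1=\rho(y)$ and $s_2=\rho(y)-1$. For $i=1,2$, put
$$B_i=\{z\in W\mid\rho(z)=s_i\},\qquad L_{X,i}=\mathrm{Col}(X,s_i)\cap\Delta.$$
Put $B_3=Z\setminus W$ and $L_{X,3}=\Delta$. Let $S_X$ consist of its pairs in $\mathcal B_w|_\Delta$ and all pairs in $\Delta\times B_3$.

Axioms $\gamma_3$–$\gamma_5$ hold for colour 3 by construction. Let $i\in\{1,2\}$. The $S_X$-predecessors of each element of $B_i$ are exactly $L_{X,i}$, which gives $\gamma_3$ and $\gamma_5$. We check the three forms of $\gamma_4$.

- *$X\to\sigma$.* If $\sigma(x,z)$ and $z\in B_i$, then $\rho(x)=s_i-1$ and $w_{s_i}=\sigma$. Hence $x\in L_{X,i}$.
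- *$X\to pY$.* Suppose $p(x,z)$ and $z\in L_{Y,i}$. Then $z\ne o$, so the factor of $w$ between runs $\rho(z)$ and $s_i$ belongs to $\mathrm L(Y)$. If $p=e$, then $X=Y$ and $\rho(x)=\rho(z)$. Otherwise, the factor for $x$ is obtained by prefixing $p$. In both cases, $x\in L_{X,i}$.
- *$X\to Yp$.* Suppose $S_Y(x,z')$, $p(z',z)$, and $z\in B_i$. Then $z'=z-1\in Z$, so $z'\in W$. Consequently $S_Y(x,z')$ is a fact of $\mathcal B_w$. Either $x=o$, or the factor between $x$ and $z'$ belongs to $\mathrm L(Y)$, in which case the factor between $x$ and $z$ belongs to $\mathrm L(X)$. In both cases, $x\in L_{X,i}$.

If $y\ne n$, put $\mathit{Acc}=\Delta$ and $G=\{z\mid\{0,\dots,z\}\subseteq Z\}$. This set contains $\mathit{Start}$, is closed under paths in $Z$, and omits $n$. Hence $\gamma_7$ and $\gamma_8$ hold.

If $y=n$, put $\mathit{Acc}=\Delta\setminus\{0\}$ and $G=\emptyset$. Now $n\in B_1$ and $w\notin\mathrm L(\mathcal G)$, so $S_{X_0}(0,n)$ is false. Since also $0\notin H_i$, axioms $\gamma_7$ and $\gamma_8$ hold again.

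*The models with one colour.* For a colour $j$, put $B_j=Z$ and $L_{X,j}=\Delta$, and make each $S_X$ total. Make all symbols of the other colours empty. Interpret $\mathit{Acc}$ and $G$ as in the case $y\ne n$. Axioms $\gamma_3$–$\gamma_5$ hold by construction for colour $j$ and vacuously for the others.

*The other TBoxes.* Each of these models extends to $\mathcal T^O$, $\mathcal T^I$, and $\mathcal T^E$ as follows. If $L_{X,i}\cup B_i$ is empty, let $t_{X,i}$ be empty. Otherwise, let
$$t_{X,i}=(L_{X,i}\cup\{o\})\times(B_i\cup\{o\}).$$
This relation is transitive. It is contained in $S_X$ because $\gamma_5$ holds and $S_X$ contains all pairs involving $o$. Let $\ell_{X,i}$ and $r_i$ be the identity relations on $L_{X,i}$ and $B_i$; the chains into $S_X$ then hold by $\gamma_5$. Finally, let $f=g=\Delta\times G$, and make all remaining predicates empty.

All these models contain $\mathcal B_w|_\Delta$. Now let $\alpha\notin\mathcal B_w$ be a fact over $\Delta$.

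- If $\alpha=S_X(x,y)$, then $y\in Z$, and $\alpha$ is false in $J_y$.
- If its predicate is $\mathit{Acc}$, $G$, $f$, or $g$, it is false in $J_n$.
- If its predicate is coloured, it is false in a model that uses only another colour.
- Any other such fact is false in all the models. ∎

For $\mathcal T^N$, we need to make models small.

**Proposition 12.** *Let $J$ be a model of $\mathcal T^\times$, and let $\alpha$ be a $\Sigma_1$-fact over its elements that is false in $J$. There is a homomorphism from $J$ to a small model in which the image of $\alpha$ is false.*

**Proof.** Let $x$ and $y$ be the arguments of $\alpha$, with $x=y$ if $\alpha$ is unary. Identify elements $z$ that agree on all atomic concepts and on the three properties $z=x$, $z=y$, and $E(z,y)$. Interpret every predicate by its image, and then close $E$ transitively.

Membership in atomic concepts is unchanged, so taking images preserves the concept inclusions and products of Table 1. The only concept inclusions mentioning $E$ are $\exists E.H_i\sqsubseteq H_i$, and transitive closure preserves them.

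The classes of $x$ and $y$ are singletons. Hence $\alpha$ remains false unless it is $E(x,y)$ and is added by the closure. But $\{z\mid E(z,y)\}$ is a union of classes, contains all $E$-predecessors of $y$ and of its own members, and omits $x$. The closure therefore does not add this fact. ∎

**Proof of Lemma 7.** A small model $K$ embeds into $\wp(K)$ by singletons. All relations of $\wp(K)$ are closed under componentwise union.

The body of each rule of $\Pi_k$ is a path of binary atoms with some unary atoms attached, and it contains the head variables. Suppose sets $d_0,\dots,d_j$ satisfy such a body in $\wp(K)$. By walking along the path in both directions, we can extend any member of any $d_l$ to a match in $K$ that takes one member from each set. Since $K\models\Pi_k$, the head holds for each such match, and therefore holds in $\wp(K)$. The bodies are connected, so $\mathcal N\models\Pi_k$.

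Thus $\mathcal T^N\models\Pi'\cup\Pi_k$. Each critical ABox is refuted by some $\Pi_k$, which proves the 'if' direction.

Conversely, suppose $\mathcal A$ is noncritical and $\Pi'$ does not derive $\bot$ from it. Facts outside the signature of $\mathcal N$ do not affect consistency, so we discard them. We map each connected component of $\mathcal A$ homomorphically to $\mathcal N$, sending each $o_d$ to $d$.

A component that mentions no $o_d$ and no $C_U$ has a model of $\mathcal T^\times$ by Lemma 5. It therefore maps to a small model by Proposition 12, and so to $\mathcal N$.

Consider any other component. For a union-closed set $U$ in one copy, the following sets are empty or union-closed in the same copy: its intersection with an atomic concept, its set of $R$-successors, and its set of $R$-predecessors. Program $\Pi'$ contains the corresponding rules, with head $\bot$ when the set is empty. By connectedness, each individual $c$ of the component therefore has a least set $U_c$ for which $C_{U_c}(c)$ is derived.

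Map $c$ to $\bigcup U_c$, which belongs to $U_c$. This sends $o_d$ to $d$ and preserves unary facts.For a fact $R(c,c')$, minimality implies that each element of $U_c$ has an $R$-successor in $U_{c'}$, and each element of $U_{c'}$ has an $R$-predecessor in $U_c$. Hence $(\bigcup U_c,\bigcup U_{c'})$ is the componentwise union of the pairs in $R\cap(U_c\times U_{c'})$, and so belongs to $R$. ∎

## B Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** All four TBoxes force $\mathit{Bad}$ to be empty. Thus $Q$ has answers exactly over the inconsistent ABoxes.

(1) A reachability program with one auxiliary predicate derives $\bot$ exactly from the critical ABoxes. By Lemma 5, it is a $Q$-rewriting of $\mathcal T^O$, $\mathcal T^I$, or $\mathcal T^E$. For $\mathcal T^N$, we add $\Pi'$ and apply Lemma 7.

(2) Choose $k$ such that $\mathrm L(\mathcal G)$ contains all words longer than $k$. By Lemmas 5 and 7, $\Pi_k$ is a strong $Q$-rewriting of $\mathcal T^O$, $\mathcal T^I$, or $\mathcal T^E$, and $\Pi'\cup\Pi_k$ is one of $\mathcal T^N$.

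Now let $\mathcal T$ be $\mathcal T^O$ or $\mathcal T^I$, and let $\mathcal A$ be a $\Sigma_0$-ABox. If $\mathcal A$ is inconsistent with $\mathcal T$, then $\Pi_k$ derives $\bot$. Otherwise, $\mathcal A$ has no path from $\mathit{Start}$ to $\mathit{End}$. Then $\Pi_k$ derives no $M$-fact, and so adds only $F$-, $E$-, and $V$-facts.

The resulting structure is a model of $\mathcal T$, since all axioms mentioning coloured symbols hold vacuously. It therefore contains every fact entailed by $\mathcal T\cup\mathcal A$. Hence all ground queries are answered correctly.

(3) Let $m=|w|$. Suppose $\mathcal T\models\mathcal P$ and each rule of $\mathcal P$ has fewer than $m$ variables. Name the positions of $\mathcal A_w$ by individuals occurring in neither $\mathcal T$ nor $\mathcal P$. The $\Sigma_0$-ABox $\mathcal A_w$ is critical, so $\mathcal T\cup\mathcal A_w\models\mathit{Bad}(0)$. It suffices to find a model of $\mathcal P\cup\mathcal A_w$ in which $\mathit{Bad}$ is empty.

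*The TBoxes $\mathcal T^O$, $\mathcal T^I$, and $\mathcal T^E$.* We use $\mathcal B_w$, interpreting all individuals of $\mathcal P$ as $o$. Consider an assignment satisfying the body of a rule of $\mathcal P$. Let $Z$ consist of $n$ and the positions used by the assignment, so $|Z|\le m$.

Suppose the head is false. Apply Lemma 6 to the head, or to $\mathit{Bad}(n)$ if the head is $\bot$. We obtain a model of $\mathcal T$ that violates the rule, contradicting $\mathcal T\models\mathcal P$.

*The TBox $\mathcal T^N$.* Let $\mathcal B$ be the $\Sigma_1$-reduct of $\mathcal B_w$. We use the disjoint union of $\mathcal B$ and $\mathcal N$. Interpret each $o_d$ as $d$, all other individuals of $\mathcal P$ as the element $o$ of $\mathcal B$, and all other predicates as empty.

Suppose an instance of a rule of $\mathcal P$ has a true body and a false head $\alpha$. Define $Z$ as before, and let $\Delta=Z\cup\{o\}$. By Lemma 6 and Proposition 12, $\mathcal B|_\Delta$ maps homomorphically to a small model $K$. If $\alpha$ is a $\Sigma_1$-fact over $\Delta$, choose this map so that $\alpha$ remains false.

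Embed $K$ into one of the two copies of $\wp(K)$, and extend the resulting map by the identity on $\mathcal N$. If $\alpha=C_U(x)$ with $x\in\Delta$, choose a copy that does not contain $U$. If $\alpha$ links an element of $\Delta$ with an element $d$ of $\mathcal N$, choose a copy that does not contain $d$. In all other cases, either copy will do.

The image of the body is true in $\mathcal N$, and the image of $\alpha$ is false. Interpreting individuals by their images gives a model of $\mathcal T^N$ that violates the rule, which is again a contradiction. ∎

**Proof of Corollary 3.** By Theorem 2, each TBox is strongly $Q$-rewritable if and only if $\mathrm L(\mathcal G)$ is cofinite. For $\mathcal T^I$ and $\mathcal T^O$, this is also equivalent to the existence of a strong rewriting for all ground queries over $\Sigma_0$-ABoxes. This proves $\Sigma^0_2$-hardness.

For membership, fact entailment is decidable in $\mathcal{SROIQ}$ [Horrocks et al., 2006]. So is $\mathcal T\models\mathcal P$, by replacing the variables of each rule with fresh individuals. Rewritability thus says that there exists a program such that, for all ABoxes and candidate answers, a decidable condition holds.

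Finally, given a deterministic Turing machine, let $\mathcal G$ generate all words except the code of its halting computation on the empty input, if there is one. This language is always cofinite, so the strong rewritings exist.

Suppose we could compute such a rewriting, or just an upper bound $k$ on the number of variables in its rules. By Theorem 2(3), the missing word, if any, has length at most $k$. Testing all such words would decide the halting problem. ∎

## C Proofs for Section 4

We use the following known results.

- **(F1)** For an $\mathcal{SHI}$- or $\mathcal{SR}$-TBox $\mathcal T$ over a finite signature $\Sigma$, one can compute a finite structure $\mathcal K$ with two properties. A $\Sigma$-ABox $\mathcal A$ is consistent with $\mathcal T$ iff it maps homomorphically to $\mathcal K$. For atomic $B\in\Sigma$, we have $\mathcal T\cup\mathcal A\models B(c)$ iff every such map sends $c$ into $B^{\mathcal K}$. To obtain $\mathcal K$, eliminate transitivity and role chains [Kazakov, 2008; Simančík, 2012] and take the structure of types [Bienvenu et al., 2014].

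- **(F2)** The role words that imply a given role form an effectively regular language [Horrocks et al., 2006]. Hence $\Xi_{\mathcal T}(\mathcal A)$ is MSO-definable in $\mathcal A$.

- **(F3)** A finite structure $\mathcal K$ has *obstructions of treewidth $t$* if every finite structure not mapping to $\mathcal K$ receives a homomorphism from a structure of treewidth at most $t$ that does not map to $\mathcal K$. Whether some such $t$ exists is decidable. If all relations are at most binary and some $t$ exists, then $t=2$ suffices [Feder and Vardi, 1998; Barto and Kozik, 2014; Barto, 2016].

- **(F4)** Given $t$, an MSO sentence $\varphi$, and an MSO formula $\psi(Z)$, one can decide whether some $k$ has the following property: every finite model of $\varphi$ of treewidth at most $t$ has a set $Z$ with $|Z|\le k$ and $\psi(Z)$. This is boundedness for cost MSO over finite trees [Colcombet and Löding, 2010], applied to encodings of tree decompositions. For each given $k$, the property is also decidable [Courcelle and Engelfriet, 2012].

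Facts outside $\Sigma$ are irrelevant to $\mathcal T$, $Q$, and $\mathcal P_k$, so we consider only $\Sigma$-ABoxes. We also assume that $\mathcal T$ is consistent; otherwise, the rule $\top\to\bot$ is a strong rewriting.

**Proof of Lemma 8.** Each $\mathcal P_k$ is entailed by $\mathcal T$, which gives one direction.

For the other, let $\mathcal P$ be a strong $Q$-rewriting. Since $\mathcal T$ mentions no individuals, we can replace the individuals in each rule by fresh variables. Let $k$ bound the number of variables in the resulting rules.

Take a model of $\mathcal P_k$ and make all predicates outside $\Sigma$ empty. It satisfies the $\Sigma$-rules of $\mathcal P$, and all rules with another predicate in the body. If only the head of a rule is outside $\Sigma$, then $\mathcal T$ entails the same rule with head $\bot$, so this rule is satisfied too. Thus $\mathcal P_k$ returns all answers that $\mathcal P$ returns. ∎

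**Proof of Lemma 9.** Let $I\models\mathcal T\cup\mathcal A$. For each individual $c$ of $\mathcal A$, take a disjoint copy $I_c$ of $I$. For $\mathcal{SHI}$, identify $c$ with the copy of $c^I$ in $I_c$. For $\mathcal{SR}$, let $c$ be a new element with the same atomic concepts and outgoing edges as that copy. Add the role facts of $\mathcal A$, and close under $\Xi_{\mathcal T}$ to obtain $J$.

The projection $\pi:J\to I$ is a homomorphism that also reflects atomic concepts. Every $R$-successor of $\pi(x)$ is the image of an $R$-successor of $x$. In the $\mathcal{SHI}$ case, this holds for inverse roles as well. By induction, $x$ and $\pi(x)$ satisfy the same concepts of the logic, so $J\models\mathcal T\cup\mathcal A$.

An edge $R(c,d)$ of $J$ between distinct individuals is implied by a walk of edges present before the closure. For $\mathcal{SR}$, the walk is directed and cannot leave a copy after entering it, so it lies in $\mathcal A$.

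For $\mathcal{SHI}$, the walk is a single edge, or all its steps belong to subroles of one transitive subrole of $R$. Each maximal segment inside a copy starts and ends at the individual of that copy, so it can be deleted. What remains is a nonempty walk in $\mathcal A$ that implies $R(c,d)$. ∎

**Proof of Lemma 10.** Take $\mathcal K$ from (F1). Among the pointed structures $(\mathcal K,d)$ with $d\notin A^{\mathcal K}$, let $(\mathcal K,d_1),\dots,(\mathcal K,d_r)$ be those maximal in the homomorphism preorder. A pair $(\mathcal A,c)$ is a witness iff it maps to none of them.

Let $\mathcal K_j$ expand $\mathcal K$ by a fresh unary predicate $P=\{d_j\}$. Our condition is that each $\mathcal K_j$ has obstructions of bounded treewidth. It is decidable by (F3).

*Necessity.* Suppose $\mathcal P_k$ is a $Q$-rewriting, with $k\ge2$. Unfolding derivations shows that each witness receives a homomorphism from a witness of treewidth less than $k$.

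Let $\mathcal D$ be a finite structure that does not map to $\mathcal K_j$. Form $\mathcal D^*$ from the disjoint union of $\mathcal D$ and $\mathcal K$ by identifying all $P$-elements with $d_j$ and dropping $P$.

Then $(\mathcal D^*,d_j)$ is a witness. Otherwise, it would map to some $(\mathcal K,d)$ with $d\notin A^{\mathcal K}$. This map restricts to $(\mathcal K,d_j)\to(\mathcal K,d)$, so maximality gives a map back. Composing the maps would give $\mathcal D\to\mathcal K_j$.

Hence there is a homomorphism $\pi:(\mathcal W,c)\to(\mathcal D^*,d_j)$ from a witness of treewidth less than $k$. Construct $\mathcal W'$ as follows.

- Keep the elements that $\pi$ maps outside $\mathcal K$.
- For each fact of $\mathcal W$ whose image comes from a fact of $\mathcal D$, choose such a fact of $\mathcal D$. Keep the fact of $\mathcal W$, replacing each occurrence of an element of $\pi^{-1}(d_j)$ by a fresh element in $P$.

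The chosen facts define a homomorphism $\mathcal W'\to\mathcal D$. Each fresh element has at most one neighbour, so $\mathcal W'$ has treewidth less than $k$.

Suppose $\mathcal W'$ mapped to $\mathcal K_j$. Using that map on the retained elements and $\pi$ on the others would give $(\mathcal W,c)\to(\mathcal K,d_j)$, which is impossible for a witness. Thus $\mathcal K_j$ has obstructions of treewidth $k-1$.

*Witnesses of treewidth three.* Assume the condition, and let $(\mathcal A,c)$ be a witness. For each $j$, the structure $\mathcal A\cup\{P(c)\}$ does not map to $\mathcal K_j$. By (F3), it receives a homomorphism from some $\mathcal W_j$ of treewidth at most two that does not map to $\mathcal K_j$.

Take the disjoint union of all $\mathcal W_j$ and a new element $c'$. Identify all $P$-elements with $c'$, and drop $P$. The resulting pointed structure has treewidth at most three, maps to $(\mathcal A,c)$, and maps to no $(\mathcal K,d_j)$. ∎

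**Proof of Theorem 11.** If the condition of Lemma 10 fails, we answer 'no'. Assume that it holds, and consider only $k$ large enough that $\Xi_{\mathcal T}\subseteq\mathcal P_k$. We claim that $\mathcal P_k$ is *not* a $Q$-rewriting if and only if the following holds.

> $(*)$ There is a witness $(\mathcal A,c)$ of treewidth at most three such that $A(c)\notin\mathcal A$ and $\Xi_{\mathcal T}(\mathcal A)$ is a model of $\mathcal P_k$.

If $(*)$ holds, then $\mathcal P_k$ misses the answer $c$.

Conversely, suppose $\mathcal P_k$ misses an answer. Derivations are preserved by homomorphisms, so by Lemma 10 it misses the answer on a witness $(\mathcal A_0,c)$ of treewidth at most three. In particular, it does not derive $\bot$ from $\mathcal A_0$.

The body of each applied rule instance is consistent with $\mathcal T$, since otherwise $\mathcal P_k$ would contain an applicable rule with head $\bot$. By Lemma 9, each derived role fact between distinct individuals follows from the corresponding body by $\Xi_{\mathcal T}$.

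Let $\mathcal A$ extend $\mathcal A_0$ with all derived unary facts and loops. This does not increase the treewidth, and $\Xi_{\mathcal T}(\mathcal A)$ is the least model of $\mathcal P_k\cup\mathcal A_0$. Hence $(*)$ holds.

Call a set $Z$ of individuals *open* if $\Xi_{\mathcal T}(\mathcal A)|_Z$ is inconsistent with $\mathcal T$, or if together with $\mathcal T$ it entails a unary fact or a loop over $Z$ that it does not contain. By Lemma 9, $\Xi_{\mathcal T}(\mathcal A)$ satisfies $\mathcal P_k$ iff there is no open set of size at most $k$.

Being open is effectively MSO-definable. The role closure is definable by (F2). Inconsistency and entailment of unary facts are definable by (F1), since a map to a fixed finite structure can be described by set variables. For loops, we use fresh concepts $A_1,A_2$ and the equivalence
$$\mathcal T\cup\mathcal A'\models R(z,z)\iff\mathcal T\cup\{\exists R.A_1\sqsubseteq A_2\}\cup\mathcal A'\cup\{A_1(z)\}\models A_2(z).$$

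Let $\psi(Z)$ say that $Z$ is open. Let $\varphi$ say that $(\mathcal A,c)$ is a witness for some $c$ with $A(c)\notin\mathcal A$; this is MSO-definable by (F1).

By the claim and Lemma 8, $\mathcal T$ is strongly $Q$-rewritable iff the property in (F4), with $t=3$, holds for some $k$. This is decidable. If the answer is 'yes', we test successive values of $k$ until the property holds and return $\mathcal P_k$. ∎
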